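\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corol}[theorem]{\sc Corollary}
\newtheorem{defn}[theorem]{\sc Definition}
\newtheorem{remk}[theorem]{\sc Remark}
\newtheorem{examp}[theorem]{\sc Example}
\newcommand{\al}{\alpha}
\newcommand{\NI}{\noindent}
\newcommand{\half}{\lfloor n/2\rfloor}
\newcommand{\Es}{\tilde{E}_0^s}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}
\title{On Semimonotone Matrices and the Half Order Blocks\\ of Their Principal Pivot Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\NI Jana, Das and Sinha proved that an $\Es$-matrix is in $P_0$ when each of its principal pivot transforms (PPTs) is almost $E$ or completely $\Es$. Their hypothesis makes the matrix completely $Q_0$ and all its PPTs semimonotone of order $n-1$. We show that, for a semimonotone completely $Q_0$-matrix, semimonotonicity of the PPTs of order $\half$ is already enough. This order is best possible for every $n\geq 4$. We also remove the assumption on principal submatrices: order $\lfloor 2n/3\rfloor$ suffices for all $L$-matrices, and hence for all $\Es$-matrices, and order $\max\{\half,n-3\}$ suffices for all semimonotone $Q_0$-matrices. The last result strengthens Stone's conjecture, recently proved by Miri and Effati, which requires order $n$.\\

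\NI{\bf Keywords:} Linear complementarity problem, principal pivot transform, semimonotone matrix, $\Es$-matrix, $P_0$-matrix, Stone's conjecture.\\

\NI{\bf AMS subject classifications:} 90C33, 15B48.
\end{abstract}

\section{Introduction}
The class $E_0$ of semimonotone matrices and its subclass $L$ go back to Eaves \cite{eaves}. Cottle and Stone \cite{cs} called a matrix fully semimonotone ($E_0^f$) if all its principal pivot transforms (PPTs) are in $E_0$. Every $P_0$-matrix has this property, and Stone \cite{stone} conjectured the converse for $Q_0$-matrices. Such criteria are of interest because Lemke's algorithm processes every problem whose matrix is in $P_0\cap Q_0$ \cite{ac}. Murthy and Parthasarathy \cite{mp} proved the conjecture for matrices with nonnegative proper principal minors, which gives it for completely $Q_0$-matrices. Mohan, Neogy and Das \cite{mnd} proved it for the class of Doverspike \cite{dov}, which contains $L$. Cao \cite{cao} studied the signed cycles in a putative counterexample and settled $n\leq 6$. Miri and Effati \cite{me} have now proved the conjecture in general.

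All these results ask each PPT to be semimonotone as a whole. Following Das \cite{das}, Jana, Das and Sinha \cite[Theorem 4.20]{jds} considered a hypothesis which does not ask this. They showed that $A\in\Es$ is a $P_0$-matrix if each PPT of $A$ is almost $E$ or completely $\Es$. Here the principal submatrices of the PPTs are still restricted up to order $n-1$. For the smaller classes of sufficient and row sufficient matrices, characterizations by principal submatrices of PPTs were given by Cottle and Guu \cite{cg} and by Adler, Cottle and Verma \cite{acv}.

For $A\in R^{n\times n}$ and $q\in R^n$, the {\it linear complementarity problem} LCP$(q,A)$ asks for vectors $w,z\in R^n$ such that
\begin{equation}\label{feas}
w=q+Az,\quad w\geq 0,\quad z\geq 0,
\end{equation}
\begin{equation}\label{comp}
w^Tz=0.
\end{equation}
The problem is {\it feasible} if (\ref{feas}) can be satisfied, and SOL$(q,A)$ is the set of those $z$ for which both conditions hold.

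We ask up to which order the PPTs have to be examined. Let $A\in R^{n\times n}\cap E_0\cap Q_0$, let $\half\leq k\leq n$, and suppose that the $k\times k$ principal submatrices of all PPTs of $A$ are semimonotone. We prove that $A\in P_0$ in each of the following cases.
\begin{description}
\item[(i)] The principal submatrices of $A$ of order at least $k$ are in $Q_0$ (Theorem \ref{main}).
\item[(ii)] $k\geq n-3$ (Theorem \ref{codim}).
\item[(iii)] $A\in L$ and $k\geq\lfloor 2n/3\rfloor$ (Theorem \ref{Lthm}).
\end{description}
Each of the three statements, taken at $k=n-1$, implies the theorem of \cite{jds}. Statement (i) is our main result and its range of $k$ is exact: for $k<\half$ the conclusion fails even for nonnegative matrices with positive diagonal (Theorem \ref{sharp}). At $k=n$, statements (i) and (ii) reduce to the theorem of Miri and Effati, which we use and do not reprove. It is not needed for (iii), nor for (i) when $A$ is completely $Q_0$. We do not know whether the orders in (ii) and (iii) are optimal for large $n$.

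Section 2 collects the notation and the known results that we need. Section 3 studies the inverse of an almost $P_0$-matrix in $E_0\cap Q_0$. In Section 4 we prove (i), its sharpness, and (ii). In Section 5 we compare three solutions of one complementarity problem to obtain (iii), together with a sharp test on principal minors. Section 6 works through an extremal matrix of order four.

\section{Preliminaries}
All matrices are real, $n\geq 2$, and inequalities are read entrywise. We write $e_i$ for the $i$th unit vector and $e$ for the vector of ones. For $\al,\beta\subseteq\{1,\ldots,n\}$, the complement of $\al$ is $\bar\al$, the symmetric difference is $\al\triangle\beta$, and $A_{\al\beta}$ is the submatrix with rows $\al$ and columns $\beta$. We put $A[\al]=\det A_{\al\al}$ and $A[\emptyset]=1$. The cone generated by the columns of $B$ is $\pos B$.

If $A[\al]\neq 0$, the {\it principal pivot transform} $A^\al$ is the matrix determined by
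\begin{equation}\label{ppt}
w=Az\iff
\begin{bmatrix} z_\al\\ w_{\bar\al}\end{bmatrix}
=A^\al\begin{bmatrix} w_\al\\ z_{\bar\al}\end{bmatrix},
\end{equation}
where every component keeps its original index. Thus $A^\emptyset=A$ is a PPT, and $(A^\al)_{\al\al}=(A_{\al\al})^{-1}$. The following facts can be found in \cite{cps}. A PPT of a PPT of $A$ is a PPT of $A$, and $(A^\al)^\al=A$. If $\al\subseteq\beta$, then $(A_{\beta\beta})^\al=(A^\al)_{\beta\beta}$. The principal minors satisfy
\begin{equation}\label{tucker}
A^\al[\gamma]=\frac{A[\al\triangle\gamma]}{A[\al]}.
\end{equation}

\NI A matrix $A\in R^{n\times n}$ is called\\

\NI $-$ a {\it $P_0$-matrix} if $A[\al]\geq 0$ for all $\al$.\\
\NI $-$ {\it almost $P_0$} if $\det A<0$ and all its other principal minors are nonnegative.\\
\NI $-$ {\it semimonotone} ($E_0$) if each $0\neq x\geq 0$ has an index $i$ with $x_i>0$ and $(Ax)_i\geq 0$, and {\it strictly semimonotone} ($E$) if the same holds with $(Ax)_i>0$.\\
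\NI $-$ {\it fully semimonotone} ($E_0^f$) if all its PPTs are in $E_0$.\\
\NI $-$ a {\it $Q_0$-matrix} if LCP$(q,A)$ is solvable whenever it is feasible.\\
\NI $-$ an {\it $L$-matrix} if $A\in E_0$ and for each $0\neq x\in$ SOL$(0,A)$ there are nonnegative diagonal matrices $D_1,D_2$ with $D_2x\neq 0$ and $(D_1A+A^TD_2)x=0$.\\
\NI $-$ an {\it $\Es$-matrix} if $A\in E_0$ and each $x\in$ SOL$(0,A)$ satisfies $A^Tx\leq 0$, with $(A^Tx)_i=0$ whenever $(Ax)_i=0$.\\
\NI $-$ {\it $Y$ of order $k$}, for a class $Y$, if all its $k\times k$ principal submatrices are in $Y$.\\
\NI $-$ {\it completely $Y$} if all its principal submatrices are in $Y$.\\
\NI $-$ {\it almost $E$} if it is $E$ of order $n-1$ and $A\notin E$.\\

For $Y=P_0$, $E_0$ or $E$, order $k$ implies all smaller orders. We have $E\subseteq\Es$, because SOL$(0,A)=\{0\}$ for $A\in E$. As observed in \cite{jds}, $\Es\subseteq L$: take $D_2=I$, and let the $i$th diagonal entry of $D_1$ be $-(A^Tx)_i/(Ax)_i$ if $(Ax)_i\neq0$ and zero otherwise.

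Let $C_A(\al)$ be the matrix whose $j$th column is $-Ae_j$ for $j\in\al$ and $e_j$ for $j\notin\al$. The {\it complementary cone} $\pos C_A(\al)$ consists of those $q$ for which LCP$(q,A)$ has a solution with $w_\al=0$ and $z_{\bar\al}=0$. It is {\it full} if $A[\al]\neq0$ and {\it degenerate} otherwise. It is {\it strongly degenerate} if $C_A(\al)d=0$ for some $0\neq d\geq 0$. We call $q$ {\it generic} if it lies in no degenerate cone and on the boundary of no full cone. Generic vectors are dense, and for such a vector we put
$$\deg_A(q)=\sum_{\al:\ q\in\pos C_A(\al)}\sgn A[\al].$$

\begin{theorem}\cite{cps}\label{basic}
We have $P_0\subseteq E_0$, and $A\in E_0$ if and only if $A^T\in E_0$. If $A\in E_0$, then SOL$(q,A)=\{0\}$ for every $q>0$, and $Ax\geq0$ for some $0\neq x\geq 0$. Every PPT of a $Q_0$-matrix is in $Q_0$.
\end{theorem}

\begin{theorem}\cite{eaves}\label{eavesthm}
$L\subseteq Q_0$.
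\end{theorem}

\begin{theorem}\cite{ac}\label{lemke}
If $A\in P_0\cap Q_0$, then Lemke's algorithm, with degeneracy resolved, either solves LCP$(q,A)$ or shows that it is infeasible.
\end{theorem}

\begin{theorem}\cite[Theorem 6.1.17]{cps}\label{degree}
If two generic vectors $p,q$ lie in the same connected component of the complement of the union of the strongly degenerate cones, then $\deg_A(p)=\deg_A(q)$.
\end{theorem}

\begin{theorem}\cite[Theorem 4.5]{me}\label{stonethm}
$E_0^f\cap Q_0\subseteq P_0$.
\end{theorem}

We shall also use the following standard observation.

\begin{lemma}\label{full}
If $A\in Q_0$, then $\pos[I,-A]$ is the union of the full complementary cones.
\end{lemma}
\begin{proof}
By the $Q_0$-property, $\pos[I,-A]$ is the union of all complementary cones. It is convex with nonempty interior, so its generic points are dense in it. These points lie in the union of the full cones, which is closed.
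\end{proof}

\section{Some properties of almost $P_0$-matrices}
If $A\notin P_0$ and $\beta$ is minimal under inclusion with $A[\beta]<0$, then $A_{\beta\beta}$ is almost $P_0$. We therefore begin with this class. The sign pattern in the next lemma is known in substance; see Mohan and Sridhar \cite{ms} and Murthy and Parthasarathy \cite{mp}. We prove it in the form that we need.

\begin{lemma}\label{sign}
Let $B\in E_0$ be almost $P_0$ and let $N=B^{-1}$. Then $N[\gamma]\leq0$ for every $\gamma\neq\emptyset$, and the indices can be partitioned into nonempty sets $\sigma,\tau$ such that
\begin{equation}\label{pattern}
N_{\sigma\sigma}\leq 0,\qquad N_{\tau\tau}\leq0,\qquad 0\neq N_{\sigma\tau}\geq0,\qquad 0\neq N_{\tau\sigma}\geq 0.
\end{equation}
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{tucker}). For small $\epsilon>0$, the matrix $B+\epsilon I$ has positive proper principal minors and negative determinant. Hence all nonempty principal minors of $H=(B+\epsilon I)^{-1}$ are negative. In particular $h_{ii}<0$ and $h_{ij}h_{ji}>h_{ii}h_{jj}>0$ for $i\neq j$. For distinct $i,j,l$,
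\begin{align*}
0>H[\{i,j,l\}]={}&h_{ii}(h_{jj}h_{ll}-h_{jl}h_{lj})+(-h_{jj}h_{il}h_{li})+(-h_{ll}h_{ij}h_{ji})\\
&+h_{ij}h_{jl}h_{li}+h_{ji}h_{lj}h_{il}.
\end{align*}
The first three terms are positive and the last two have the same sign. So $h_{ij}h_{jl}h_{li}<0$. Put $s_1=1$ and $s_i=-\sgn h_{1i}$ for $i\neq1$. Then $s_is_jh_{ij}<0$ for all $i,j$. This is immediate if $i=j$ or $1\in\{i,j\}$, and otherwise $s_is_jh_{ij}$ has the sign of $h_{1i}h_{ij}h_{j1}$.

The same vector $s$ occurs along a sequence $\epsilon\to0$, so $s_is_jn_{ij}\leq0$ for all $i,j$. Let $\sigma=\{i:s_i=1\}$ and $\tau=\{i:s_i=-1\}$. If $\tau$ were empty, then $x=-Ne$ would satisfy $x\geq0$ and $Bx=-e$, contrary to $B\in E_0$. If $N_{\sigma\tau}$ or $N_{\tau\sigma}$ were zero, then $\det N=N[\sigma]N[\tau]\geq0$, contrary to $\det B<0$.
\end{proof}

By \cite{mp}, an almost $P_0$-matrix in $Q_0$ has a PPT outside $E_0$. We refine this result, using the same block form. Semimonotonicity must fail on each of two disjoint index sets.

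\begin{theorem}\label{two}
Let $B\in E_0\cap Q_0$ be almost $P_0$, and let $N,\sigma,\tau$ be as in Lemma \ref{sign}. Then $N_{\sigma\sigma}\notin E_0$ and $N_{\tau\tau}\notin E_0$.
\end{theorem}
\begin{proof}
Since (\ref{pattern}) is symmetric in $\sigma$ and $\tau$, it is enough to treat $\sigma$. Suppose that $N_{\sigma\sigma}\in E_0$. Choose $i\in\tau$ and $j\in\sigma$ with $n_{ij}>0$, and put
$$q_i=-n_{ij},\qquad q_l=1+|n_{lj}|\quad(l\neq i).$$
Then $q+Ne_j\geq0$. As $N$ is a PPT of $B$, it is in $Q_0$, so there exists $z\in$ SOL$(q,N)$. The vector $z_\sigma$ solves LCP$(q_\sigma+N_{\sigma\tau}z_\tau,\,N_{\sigma\sigma})$, and $q_\sigma+N_{\sigma\tau}z_\tau>0$. Theorem \ref{basic} gives $z_\sigma=0$. But then $(q+Nz)_i=q_i+N_{i\tau}z_\tau\leq q_i<0$, a contradiction.
\end{proof}

\begin{examp}
The $Q_0$-property is needed in Theorem \ref{two}. The matrix $B=\begin{bmatrix}0&1\\1&1\end{bmatrix}$ is semimonotone and almost $P_0$, and only one diagonal block of $B^{-1}=\begin{bmatrix}-1&1\\1&0\end{bmatrix}$ lies outside $E_0$.
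\end{examp}

\section{PPT based matrix classes under semimonotonicity of order $k$}
By (\ref{tucker}), all PPTs of a $P_0$-matrix are in $P_0$, and hence in $E_0$. So in each equivalence below only the implication towards $P_0$ requires proof. We first prove the main theorem.

\begin{theorem}\label{main}
Let $A\in R^{n\times n}\cap E_0$ and $\half\leq k\leq n$. Suppose that every principal submatrix of $A$ of order at least $k$ is in $Q_0$. Then $A\in P_0$ if and only if every PPT of $A$ is semimonotone of order $k$.
\end{theorem}
\begin{proof}
Let every PPT be semimonotone of order $k$, and suppose that $A_{\beta\beta}$ is almost $P_0$ for some $\beta$.

\NI Case I: $|\beta|\geq k$. Then $A_{\beta\beta}\in E_0\cap Q_0$. By Theorem \ref{two}, $\beta$ splits into two sets $\sigma,\tau$ such that neither $(A^\beta)_{\sigma\sigma}$ nor $(A^\beta)_{\tau\tau}$ is semimonotone. The smaller set has at most $\half\leq k$ elements, a contradiction.

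\NI Case II: $|\beta|<k$. Choose $\gamma\supseteq\beta$ with $|\gamma|=k$. The PPTs of $A_{\gamma\gamma}$ are $k\times k$ principal submatrices of PPTs of $A$. Thus $A_{\gamma\gamma}\in E_0^f\cap Q_0$, and Theorem \ref{stonethm} contradicts $A[\beta]<0$.
\end{proof}

For completely $Q_0$-matrices Case II is not needed, and the criterion becomes a test on sign patterns.

\begin{defn}
Distinct indices $i_1,\ldots,i_r$ form a negative cycle of a matrix if, in the principal submatrix on these indices, the entries $(i_1,i_2),\ldots,(i_{r-1},i_r),(i_r,i_1)$ are negative and all other entries are zero. For $r=1$ this means a negative diagonal entry.
\end{defn}

\begin{corol}\label{complete}
Let $A\in R^{n\times n}\cap E_0$ be completely $Q_0$. The following are equivalent.
\begin{description}
\item[(i)] $A\in P_0$.
\item[(ii)] Every PPT of $A$ is semimonotone of order $\half$.
\item[(iii)] No inverse of a nonsingular principal submatrix of $A$ has two disjoint negative cycles.
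\end{description}
\end{corol}
\begin{proof}
We know that (i) implies (ii). The submatrix on a negative cycle has negative row sums, so it is not semimonotone. One of two disjoint cycles has at most $\half$ indices. Hence (ii) implies (iii).

If (i) fails, apply Theorem \ref{two} to an almost $P_0$ principal submatrix of $A$. Consider the directed graph of the nonzero entries of $N_{\sigma\sigma}$, loops included. If it had no cycle, all nonempty principal minors of $N_{\sigma\sigma}$ would vanish, giving $N_{\sigma\sigma}\in P_0\subseteq E_0$. So it has a cycle. A shortest cycle has no further arcs among its vertices, and it is a negative cycle because $N_{\sigma\sigma}\leq0$. The same holds for $\tau$, so (iii) fails.
\end{proof}

\begin{remk}
Let $A\in\Es$, and let each PPT of $A$ be almost $E$ or completely $\Es$, as in \cite[Theorem 4.20]{jds}. Then every PPT is semimonotone of order $n-1$. Since $A$ is one of its own PPTs and $E\subseteq\Es\subseteq L\subseteq Q_0$, the matrix $A$ is completely $Q_0$. Corollary \ref{complete} therefore contains that theorem. For the PPTs other than $A$ it drops the $\Es$-condition in favour of semimonotonicity, and it drops all conditions above order $\half$.
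\end{remk}

Next we show that the order $\half$ cannot be lowered.

\begin{theorem}\label{sharp}
For each $n\geq4$ there is a nonnegative matrix $A\in R^{n\times n}$ with positive diagonal such that $\det A<0$, while every PPT of $A$ is $P_0$, and hence semimonotone, of order $\half-1$. This matrix is completely $\Es$ and completely $Q_0$. For even $n$ it can be chosen with all entries positive.
\end{theorem}
\begin{proof}
First let $n=2r$. Let $P$ be the permutation matrix with $p_{i,i+1}=1$, indices being taken modulo $n$. Put
\begin{equation}\label{circ}
N=2P-P^2,\qquad A=\sum_{j=0}^{n-1}2^{\,n-1-j}P^{\,j-1}.
\end{equation}
All entries of $A$ are positive, and the product $NA$ telescopes to $(2^n-1)I$. Also $\det N=\det P\,\det(2I-P)=-(2^n-1)$. Hence $\det A<0$.

Let $\gamma$ be an index set of size $g$, where $0<g<n$. A nonzero term in the expansion of $N[\gamma]$ comes from a permutation of $\gamma$ that moves every index forward by one or two steps. Along each cycle of this permutation the steps add up to a positive multiple of $n$. The sum of all steps is at most $2g<2n$. So the permutation is a single cycle and its steps add up to $n$. It therefore has $n-g$ steps of length two and $2g-n$ steps of length one. In particular $g\geq r$, and the term equals
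$$(-1)^{g-1}(-1)^{n-g}\,2^{2g-n}=-2^{2g-n}.$$
Thus $N[\gamma]\leq0$, with equality if $g<r$.

By (\ref{tucker}), $A[\al]$ has the sign of $-N[\bar\al]$. So $\det A$ is the only negative principal minor of $A$, and $A[\al]>0$ implies $|\al|\leq r$. Consequently two index sets whose minors have opposite signs differ in at least $r$ elements. Using (\ref{tucker}) again, no PPT of $A$ has a negative principal minor of order less than $r$.

For $n=2r+1$, take the direct sum of the matrix of order $2r$ with the $1\times1$ matrix $[1]$. The new index does not affect any principal minor, so the same conclusion holds. Finally, every principal submatrix of a nonnegative matrix with positive diagonal is in $E\subseteq\Es\subseteq Q_0$.
\end{proof}

\begin{examp}
The assumption $A\in E_0$ cannot be omitted from Theorem \ref{main} when $k<n$. Let $P$ be the cyclic permutation matrix of order $n$. The matrix $-P$ is completely $Q_0$, since for a nonpositive matrix feasibility forces $q\geq0$. Its nonempty proper principal minors vanish, so its only PPTs are $-P$ and $-P^T$. Both are $P_0$ of order $n-1$, but $\det(-P)=-1$.
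\end{examp}

We now consider the whole class $E_0\cap Q_0$. No $Q_0$-assumption is made on proper submatrices.

\begin{theorem}\label{codim}
Let $A\in R^{n\times n}\cap E_0\cap Q_0$ and $k=\max\{\half,\,n-3\}$. Then $A\in P_0$ if and only if every PPT of $A$ is semimonotone of order $k$.
\end{theorem}
\begin{proof}
Let every PPT be semimonotone of order $k$. By Theorem \ref{stonethm} it is enough to show that $A\in E_0^f$. Suppose that a PPT $M$ of $A$ is not in $E_0$. Then $M^T\notin E_0$, so there are a nonempty set $\omega$ and a vector $y$ indexed by $\omega$ such that
\begin{equation}\label{y}
y>0,\qquad y^TG<0,\qquad\mbox{where } G=M_{\omega\omega}.
\end{equation}
Choose $\omega$ maximal under inclusion, and put $\theta=\bar\omega$. Since $G\notin E_0$, we have $|\omega|\geq k+1$. Hence
\begin{equation}\label{small}
|\theta|\leq n-k-1\leq\min\{2,k\}.
\end{equation}
Let $K=\pos[I,-G]$. By (\ref{y}), $y^Tp>0$ for every nonzero $p\in K$.

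\medskip
\NI{\it Step 1: $M_{\omega j}\in K$ for every $j\in\theta$.} Otherwise Farkas' lemma gives $u\geq0$ with $u^TG\leq0$ and $u^TM_{\omega j}<0$. For small $\delta>0$, the vector $y'=u+\delta y$ satisfies $y'>0$, $y'^TG<0$ and $y'^TM_{\omega j}<0$. Appending a sufficiently small positive $j$th component to $y'$, we obtain (\ref{y}) for $\omega\cup\{j\}$. This contradicts maximality.

\medskip
\NI{\it Step 2: $M_{\omega t}\neq0$ for some $t\in\theta$.} Suppose not; this includes the possibility $\theta=\emptyset$. Then $M$ is block triangular. Write $A=M^\al$. We have $M[\al]=M[\al\cap\omega]\,M[\al\cap\theta]$, so $G[\al\cap\omega]\neq0$. The rows $\omega$ of the system $w=Mz$ read $w_\omega=Gz_\omega$, and therefore $A_{\omega\omega}=G^{\al\cap\omega}$. As $A_{\omega\omega}\in E_0$, there is $0\neq v\geq0$ with $A_{\omega\omega}v\geq0$. By (\ref{ppt}), this gives nonnegative vectors $z_\omega,w_\omega$, not both zero, with $w_\omega=Gz_\omega$. This is impossible, because (\ref{y}) gives $y^T(w_\omega-Gz_\omega)>0$.

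\medskip
\NI{\it Step 3: A sequence of feasible problems.} By (\ref{small}), either $\theta=\{t\}$ or $\theta=\{t,s\}$. We write the formulas for two indices. If $\theta=\{t\}$, all terms containing $s$ or $\epsilon$ are to be omitted. By Steps 1 and 2, $y^TM_{\omega t}>0$, so we can fix $\epsilon>0$ with
$$\rho=y^T(M_{\omega t}-\epsilon M_{\omega s})>0.$$
For positive integers $\nu$, put
$$q^\nu=M(\epsilon e_s-e_t)+\nu e_t+\nu^2e_s.$$
By Step 1 there is $x\geq0$, supported on $\omega$, with $M_{\omega s}+Gx_\omega\geq0$. Then
$$q^\nu+M(e_t+\epsilon x)=\epsilon M(e_s+x)+\nu e_t+\nu^2e_s\geq0$$
for all large $\nu$. Since $M\in Q_0$, Lemma \ref{full} shows that one full cone $\pos C_M(\gamma)$ contains $q^\nu$ for infinitely many $\nu$. We consider only these $\nu$. Let $(w,z)$, which depends on $\nu$, be the solution of LCP$(q^\nu,M)$ with $w_\gamma=0$ and $z_{\bar\gamma}=0$. The inequality $y^Tw_\omega\geq0$ reads
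$$\rho+(-y^TG)z_\omega\leq y^TM_{\omega\theta}z_\theta.$$
As $\rho>0$ and $-y^TG>0$, there is a constant $\kappa$, independent of $\nu$, such that
\begin{equation}\label{bound}
z_\theta\neq0,\qquad\|z\|\leq\kappa\|z_\theta\|.
\end{equation}
In particular $\gamma\cap\theta\neq\emptyset$.

\medskip
\NI{\it Step 4: The contradiction.} The matrix $H=M^\gamma$ is a PPT of $A$. So $H_{\theta\theta}\in E_0$ by (\ref{small}), and its diagonal is nonnegative. The vectors
$$\tilde z=z-e_t+\epsilon e_s,\qquad\tilde w=w-\nu e_t-\nu^2e_s$$
satisfy $\tilde w=M\tilde z$. We apply (\ref{ppt}) to this equation, noting that the components of $(\tilde w_\gamma,\tilde z_{\bar\gamma})$ with index in $\omega$ are zero.

\NI Case I: $\gamma\cap\theta=\{t\}$. Here $z_s=0$ and $z_t-1=-\nu h_{tt}+\epsilon h_{ts}\leq\epsilon h_{ts}$. By (\ref{bound}), $z$ stays bounded. Hence $w_t=\nu+(M\tilde z)_t\to\infty$, contrary to $w_t=0$.

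\NI Case II: $\gamma\cap\theta=\{s\}$. Here $z_t=0$ and $z_s+\epsilon=-h_{st}-\nu^2h_{ss}\leq-h_{st}$. Again $z$ stays bounded, so $w_s\to\infty$, contrary to $w_s=0$.

\NI Case III: $\gamma\cap\theta=\{t,s\}$. Here
$$z_t-1=-\nu h_{tt}-\nu^2h_{ts},\qquad 0<z_s+\epsilon=-\nu h_{st}-\nu^2h_{ss}.$$
The second relation holds for arbitrarily large $\nu$, so $h_{ss}=0$ and $h_{st}<0$. If $h_{ts}<0$, then $H_{\theta\theta}$ maps the vector with $t$-component $1$ and sufficiently large $s$-component to a negative vector. This is excluded, so $h_{ts}\geq0$. Hence $z_t\leq1$ and $z_s=O(\nu)$. By (\ref{bound}), $\|z\|=O(\nu)$. Thus $w_s=\nu^2+O(\nu)$, contrary to $w_s=0$.
\end{proof}

By Theorem \ref{sharp}, the order in Theorem \ref{codim} is best possible for $n=4,5,6$. The situation is different if the blocks of the PPTs are also required to be in $Q_0$. In that case any single order $k\geq2$ will do, in the spirit of the order two test of \cite{cg}.

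\begin{theorem}\label{anyk}
Let $A\in R^{n\times n}\cap E_0$ and $2\leq k\leq n$. If every PPT of $A$ is $E_0\cap Q_0$ of order $k$, then $A\in P_0$.
\end{theorem}
\begin{proof}
Every $k\times k$ principal submatrix of a PPT of $A$ is in $E_0^f\cap Q_0$, and so in $P_0$ by Theorem \ref{stonethm}. Suppose that $A_{\beta\beta}$ is almost $P_0$. Then $|\beta|>k$. By Lemma \ref{sign}, $(A^\beta)_{\beta\beta}$ has a $k\times k$ principal submatrix $G$ with a positive entry, and the nonempty principal minors of $G$ are nonpositive. As $G\in P_0$, they all vanish. So the only full complementary cone of $G$ is the nonnegative orthant. By Lemma \ref{full} this orthant equals $\pos[I,-G]$. Hence $G\leq0$, a contradiction.
\end{proof}

Theorem \ref{lemke} gives the following consequence.

\begin{corol}
Let $A$ and $k$ be as in Theorem \ref{main} or Theorem \ref{codim}. If every PPT of $A$ is semimonotone of order $k$, then Lemke's algorithm processes LCP$(q,A)$ for every $q$.
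\end{corol}

\section{Properties of SOL$(q,A)$ under $L$-property}
An $\Es$-matrix need not be completely $Q_0$, so Theorem \ref{two} may not apply to its submatrices. We use the solutions of LCP$(q,A)$ instead. The first lemma is the usual degree argument for the class of Doverspike; compare \cite{dov,mnd,me}.

\begin{lemma}\label{three}
Let $A\in L$ and $A[\al]<0$. Then there are distinct sets $\beta,\gamma$ with $A[\beta]>0$ and $A[\gamma]>0$ such that the complementary cones of $\al$, $\beta$ and $\gamma$ have a common interior point.
\end{lemma}
\begin{proof}
Let $\Omega$ be the interior of $\pos[I,-A]$. Suppose that $C_A(\eta)d=0$ with $0\neq d\geq0$. Put $x_\eta=d_\eta$ and $x_{\bar\eta}=0$. Then $(Ax)_\eta=0$ and $(Ax)_{\bar\eta}=d_{\bar\eta}$, so $0\neq x\in$ SOL$(0,A)$. With $D_1,D_2$ as in the definition of $L$, the vector $y=D_2x$ satisfies
$$0\neq y\geq0,\qquad A^Ty=-D_1Ax\leq0,\qquad y^TC_A(\eta)=0.$$
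Thus $\pos C_A(\eta)$ lies in a supporting hyperplane of $\pos[I,-A]$. So no strongly degenerate cone meets the convex set $\Omega$. By Theorem \ref{degree}, $\deg_A$ is constant on the generic points of $\Omega$.

For generic $q>0$ we have SOL$(q,A)=\{0\}$, so this constant is $1$. Now take a generic $q$ in the interior of $\pos C_A(\al)$. The set $\al$ contributes $-1$ to $\deg_A(q)$. Hence at least two other sets contribute $+1$.
\end{proof}

\begin{lemma}\label{overlap}
Suppose that the complementary cones of two distinct sets $\beta,\gamma$ have a common interior point, and let $\delta=\beta\triangle\gamma$. Then $(A^\beta)_{\delta\delta}\notin E_0$.
\end{lemma}
\begin{proof}
Let $q$ be the common point. Pivoting on $\beta$ turns LCP$(q,A)$ into LCP$(q',A^\beta)$, where $q'=C_A(\beta)^{-1}q>0$. The solution belonging to $\gamma$ has $z_\gamma>0$ and $w_{\bar\gamma}>0$. It becomes the solution $z'=(w_\beta,z_{\bar\beta})$, whose support is $\delta$. Complementarity gives $(A^\beta)_{\delta\delta}z'_\delta=-q'_\delta<0$.
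\end{proof}

Three subsets of an $n$-element set cannot all be far from one another. This leads to the following theorem, in which order zero imposes no condition.

\begin{theorem}\label{Lthm}
Let $A\in R^{n\times n}\cap L$; in particular, $A$ may be any $\Es$-matrix. Let $0\leq k,l\leq n$, and suppose that every PPT of $A$ is semimonotone of order $k$ and $P_0$ of order $l$. If
$$k\geq\lfloor 2n/3\rfloor\qquad\mbox{or}\qquad k+l\geq n-1,$$
then $A\in P_0$.
\end{theorem}
\begin{proof}
Suppose that $A[\al]<0$, and take $\beta,\gamma$ from Lemma \ref{three}. Each index lies in none or in exactly two of the sets $\al\triangle\beta$, $\al\triangle\gamma$, $\beta\triangle\gamma$. Hence
\begin{equation}\label{sum}
|\al\triangle\beta|+|\al\triangle\gamma|+|\beta\triangle\gamma|\leq2n.
\end{equation}
By Lemma \ref{overlap}, each term is at least $k+1$. So $k+1\leq\lfloor2n/3\rfloor$, and the first alternative fails.

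Put $\delta=\beta\triangle\gamma$. The matrix $(A^\beta)_{\delta\delta}$ is not in $E_0$, so it is not in $P_0$. Choose $\eta\subseteq\delta$ with $A^\beta[\eta]<0$. Since $\gamma\triangle(\delta\setminus\eta)=\beta\triangle\eta$, equation (\ref{tucker}) gives
$$A^\gamma[\delta\setminus\eta]=A^\beta[\eta]\,\frac{A[\beta]}{A[\gamma]}<0.$$
Thus $\eta$ and $\delta\setminus\eta$ both have at least $l+1$ elements. Now (\ref{sum}) gives $2(k+1)+2(l+1)\leq2n$. So $k+l\leq n-2$, and the second alternative fails as well.
\end{proof}

\begin{corol}\label{minors}
An $L$-matrix of order $n$ is in $P_0$ if and only if the principal minors of order at most $\half$ of all its PPTs are nonnegative. For each $n\geq4$ this order is best possible, even within $\Es$.
\end{corol}
\begin{proof}
Take $k=l=\half$ in Theorem \ref{Lthm}, using $P_0\subseteq E_0$. The last assertion follows from Theorem \ref{sharp}.
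\end{proof}

\section{Numerical illustration}
\begin{examp}
For $n=4$, formula (\ref{circ}) gives
$$A=\left[\begin{array}{rrrr}4&2&1&8\\8&4&2&1\\1&8&4&2\\2&1&8&4\end{array}\right],\qquad
A^{-1}=\frac1{15}\left[\begin{array}{rrrr}0&2&-1&0\\0&0&2&-1\\-1&0&0&2\\2&-1&0&0\end{array}\right].$$
The nonzero principal minors are
$$A[\emptyset]=1,\qquad A[\{i\}]=4,\qquad A[\{1,3\}]=A[\{2,4\}]=15,\qquad\det A=-3375.$$
By (\ref{tucker}), all eight PPTs have nonnegative diagonal, although $A\notin P_0$. The partition in Theorem \ref{two} is $\sigma=\{1,3\}$, $\tau=\{2,4\}$, and each part is a negative cycle of $A^{-1}$. The problem LCP$(-e,A)$ has the solutions
$$\tfrac1{15}(1,1,1,1)^T,\qquad\tfrac15(1,0,1,0)^T,\qquad\tfrac15(0,1,0,1)^T.$$
The symmetric differences of their supports have sizes $2$, $2$ and $4$, so equality holds in (\ref{sum}).
\end{examp}

\section{Concluding remark}
For semimonotone completely $Q_0$-matrices, we have determined the least order to which the PPTs must be semimonotone to force the $P_0$-property. It is $\half$, in place of the order $n-1$ in \cite{jds} and the order $n$ in \cite{mp,me}. The same order is exact for the test on principal minors over the whole class $L$.

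We have not determined the least order of semimonotonicity when nothing is assumed about the principal submatrices. For $L$-matrices it lies between $\half$ and $\lfloor2n/3\rfloor$. For $E_0\cap Q_0$ it equals $\half$ when $4\leq n\leq6$, and it lies between $\half$ and $n-3$ when $n\geq7$. Whether $\half$ always suffices remains open.

\end{document}
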